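\documentclass[11pt,letterpaper]{article}
\usepackage{fullpage,amsmath,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ICA}{\mathsf{ICA}}
\newcommand{\E}{\mathbf{E}}

\title{Exact Approximation Thresholds for Concave-Additive Allocation\\ with Capacities or Public Issues}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose indivisible items are allocated to agents whose values are concave functions of additive utilities. Kell and Sun approximated the optimal welfare to within the local curvature of these functions, and matched their bound with an integrality gap. We ask whether curvature also limits \emph{every} efficient algorithm. We define the \emph{attainable curvature} of a function, which never exceeds its local curvature, and prove that it is the \emph{exact approximation threshold for every concave function} in two settings, assuming only $\mathrm P\ne\mathrm{NP}$. It is the optimal additive error when agents have a limit on the number of items they may receive. It is both the optimal additive error and the optimal ratio when agents also benefit from divisible public decisions. In the first setting, the best ratio for budgeted allocation with bid-to-budget ratio $\beta$ is therefore $1+\beta/4+o(\beta)$. In the second, the classical ratios $4/3$ for budgeted allocation and $e^{1/e}$ for Nash welfare are optimal. With neither feature, we show that attainable curvature determines the approximability of every concave function up to an absolute constant factor.
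\end{abstract}

\section{Introduction}

An instance of \emph{Indivisible Allocation with Concave-Additive Valuations} ($\ICA$) has $n$ agents and $m$ items. Agent $i$ has a utility $u_{i,j}\ge0$ for item $j$ and a \emph{valuation} $v_i:\mathbf R_+\to\mathbf R$, which in this paper is always continuous, concave and non-decreasing. We choose disjoint bundles $A_1,\dots,A_n$ to maximize the welfare $\sum_i v_i(u_i)$, where $u_i=\sum_{j\in A_i}u_{i,j}$. The case $v_i(t)=\min(t,B_i)$ is budgeted allocation, and logarithmic valuations give Nash welfare.

\vspace{3mm}
\noindent\emph{Motivation and Background.}
Kell and Sun~\cite{KS} measured how far $v_i$ can rise above a secant whose width is that of one item. The largest difference is the local additive curvature $\alpha_i$, and the largest quotient is the local multiplicative curvature $\mu_i$. Up to $\epsilon$, they obtained additive error $\sum_i\alpha_i$ and ratio $\max_i\mu_i$, and they showed that these are the integrality gaps of the assignment convex program.

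An integrality gap constrains only the algorithms that use one relaxation. Lower bounds against all algorithms are much weaker. For budgeted allocation the curvature bound is $4/3$, while the known NP-hardness is $16/15$~\cite{CG}. In additive terms, that reduction accounts for a quarter of $\sum_i\alpha_i$. We know of no lower bound that applies to an arbitrary concave function. It has thus been unclear whether curvature measures the difficulty of the problem or only the weakness of a relaxation.

\vspace{3mm}
\noindent\emph{Capacities and Public Issues.}
We determine the exact threshold when either of two common features is present.
\begin{itemize}
\item \emph{Capacities.} Agent $i$ may receive at most $K_i$ items. Items may be left unassigned, so this is the same as letting her count only her best $K_i$ items.
\item \emph{Public issues.} In addition to the items there are issues, each with a list of alternatives, as in~\cite{CFS}. Alternative $r$ of issue $g$ has utility $c_{i,g,r}\ge0$ for agent $i$. A solution divides each issue among its alternatives by a probability vector $a^g$, and $c_i(a)=\sum_{g,r}a^g_r\,c_{i,g,r}$ is added to $u_i$.
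\end{itemize}
Neither feature weakens the curvature guarantees, as Theorem~\ref{thm:alg} will show.

\subsection{Contributions and Techniques}

For a valuation $v$ and a maximum item utility $w$, we define the \emph{attainable curvatures} $\alpha^*(v,w)$ and $\mu^*(v,w)$ in Section~\ref{sec:curv}. They measure what an agent gains when a divisible supply is correlated with her chance of winning one item, compared with receiving its average. We write $w_i=\max_j u_{i,j}$, $\alpha_i^*=\alpha^*(v_i,w_i)$ and $\mu_i^*=\mu^*(v_i,w_i)$. All statements about $\mu^*$ assume non-negative valuations. We always have $\alpha_i^*\le\alpha_i$ and $\mu_i^*\le\min(\mu_i,4/3)$. The new and old parameters agree for the budget-additive and piecewise-linear valuations treated in~\cite{KS}.

\begin{theorem}\label{thm:alg}
For $\ICA$ with capacities and public issues, a polynomial-time algorithm finds a solution of welfare at least $\OPT-\sum_i\alpha_i^*$ and at least $\OPT/\max_i\mu_i^*$.
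\end{theorem}

Here valuations are given explicitly as piecewise-linear functions. Other valuations are handled by interpolation, at an arbitrarily small extra error (Section~\ref{sec:general}). The algorithm is assembled from known tools. Our main results are the matching lower bounds.

\subsubsection{Additive Thresholds}

\begin{theorem}\label{thm:cap}
Fix any non-affine valuation $v$ and any $w,\epsilon>0$. For $\ICA$ with capacities, it is NP-hard to find an allocation of welfare at least
\[
\OPT-(1-\epsilon)\sum_i\alpha_i^*.
\]
This holds even if all agents have the same constant capacity, every valuation is a positive multiple of $v$, and every item utility is at most $w$.
\end{theorem}

In particular, for budget-additive agents with capacities, the bound $\sum_i\alpha_i$ of Kell and Sun is achievable and cannot be improved by any constant factor. The same construction shows that the ratio $1/(1-\beta/4)$ of Chakrabarty and Goel~\cite{CG} has the optimal leading term in this setting.

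\begin{theorem}\label{thm:beta}
Consider budgeted allocation with capacities, where $u_{i,j}\le\beta B_i$ for all $i,j$ and $\beta\le1$. The ratio $1/(1-\beta/4)$ is achievable in polynomial time. For every $\epsilon>0$ and every sufficiently small rational $\beta>0$, the ratio $1+(1-\epsilon)\beta/4$ is NP-hard to achieve.
\end{theorem}

\subsubsection{Multiplicative Thresholds}

With public issues, the threshold is exact in both senses, even for identical valuations.

\begin{theorem}\label{thm:pub}
Fix any non-affine valuation $v$ and any $w,\epsilon>0$. Consider $\ICA$ with public issues and no capacities, where every agent has valuation $v$ and every item utility is at most $w$. It is NP-hard to achieve additive error $(1-\epsilon)\,n\,\alpha^*(v,w)$, and NP-hard to achieve ratio $\mu^*(v,w)-\epsilon$.
\end{theorem}

We call $\rho$ the \emph{threshold} of a problem if every constant ratio above $\rho$ is achievable in polynomial time and every constant ratio below $\rho$ is NP-hard to achieve.

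\begin{theorem}\label{thm:apps}
With public issues, the following thresholds hold.
\begin{enumerate}
\item[(i)] The threshold is $4/3$ for budget-additive valuations, and also for the class of all non-negative piecewise-linear valuations.
\item[(ii)] For smooth Nash welfare $\prod_i(u_i+\omega)^{\eta_i}$, with $\omega>0$, positive weights $\eta_i$ of sum $1$ and item utilities at most $1$, the threshold is $\exp\big(\alpha^*(\ln(\omega+\cdot),1)\big)$.
\item[(iii)] For Nash welfare $(\prod_i u_i)^{1/n}$, the threshold is $e^{1/e}$.
\end{enumerate}
\end{theorem}

For $\omega=1$, the value in (ii) is numerically about $1.036$, compared with the ratio $1.061$ in~\cite{KS}.

The lower bounds take two steps. We first encode Label Cover in the public issues. A satisfying labeling gives extra utility to exactly those agents who lose a contested item. If no labeling is good, then under \emph{every} division of the issues almost every agent receives almost her average public utility, so the losers cannot be compensated.

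We then simulate a public issue using private items. An agent with a capacity and a target utility enforces two linear equations on her bundle. If her items are worth $1$, $2$ and $3$, the only trade that preserves both equations exchanges two $2$'s for a $1$ and a $3$. A chain of such agents copies a fractional decision to as many places as we wish. The equations do not depend on how finely the items are cut, so the chain can have negligible curvature.

\subsubsection{The Original Model}

Theorem~\ref{thm:apps} fails without public issues, since $4/3$ can then be beaten for budgeted allocation~\cite{Kal} and $e^{1/e}$ for Nash welfare~\cite{V2}. We do not know whether Theorem~\ref{thm:cap} holds without capacities. We prove that it does up to an absolute constant, and that the full bound holds against the configuration LP.

\begin{theorem}\label{thm:plain}
Fix any non-affine valuation $v$ and any $w>0$, and consider $\ICA$ with neither capacities nor public issues.
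\begin{enumerate}
\item[(i)] If all valuations are positive multiples of $v$ and item utilities are at most $w$, it is NP-hard to achieve additive error $\frac1{2000}\sum_i\alpha_i^*$, and NP-hard to achieve ratio $1+\frac1{2000}(\mu^*(v,w)-1)$.
\item[(ii)] For every $\epsilon>0$ there is an instance, with each valuation equal to $v$ or budget-additive, whose configuration LP value exceeds $\OPT$ by at least $(1-\epsilon)\sum_i\alpha_i^*$, where $\sum_i\alpha_i^*>0$.
\end{enumerate}
\end{theorem}

\subsection{Related Work}

Devanur and Jain~\cite{DJ} studied concave-additive valuations for online divisible items. For budgeted allocation, the ratio $4/3$ is due to Chakrabarty and Goel~\cite{CG} and Srinivasan~\cite{Sri}. For Nash welfare, the ratio $e^{1/e}$ is due to Barman, Krishnamurthy and Vaish~\cite{BKV}, and to Feng and Li~\cite{FL} with weights. Smooth Nash welfare comes from Fain, Munagala and Shah~\cite{FMS}. Reducing from Unique Games, Viswanathan~\cite{V1} proved hardness $243/227$ for budgeted allocation and about $1.076$ for Nash welfare, both with private items only.

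Our algorithm uses the rounding of Shmoys and Tardos~\cite{ST}. Its analysis adapts the water-filling argument that Feng, Hu and Li~\cite{FHL} gave for Nash welfare and convex scheduling costs. Our first reduction combines several Label Cover edges with a system of partitions, in the manner of Feige~\cite{Fei}. The use of two conservation laws to copy a variable is reminiscent of Itai's work on two-commodity flow~\cite{Itai}. Theorem~\ref{thm:plain}(i) uses the reduction of~\cite{CG}, and the new part is its comparison with the curvature of an arbitrary function. The example for Theorem~\ref{thm:plain}(ii) generalizes gap examples from~\cite{KMNPS,BFHLZ}.

Tight bounds in terms of other curvature parameters are known for submodular maximization~\cite{SVW} and concave coverage~\cite{BFF}. In those problems a single indivisible choice may affect many terms of the objective, and the parameters differ from ours.

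\subsection{Paper Organization}

Section~\ref{sec:prelim} defines the relaxation and the curvature parameters. Section~\ref{sec:alg} proves Theorem~\ref{thm:alg}. Section~\ref{sec:hard} proves Theorems~\ref{thm:pub} and~\ref{thm:cap}, and Section~\ref{sec:plain} proves Theorem~\ref{thm:plain}. Section~\ref{sec:apps} derives Theorems~\ref{thm:beta} and~\ref{thm:apps}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Convex Program Formulation}

A piecewise-linear valuation can be written as $v_i(t)=v_i(0)+\sum_l\psi_{i,l}\min(t,B_{i,l})$ with $\psi_{i,l}\ge0$ and $B_{i,l}\in(0,\infty]$. For a fractional assignment $x$ and divisions $a$, let
\[
\Phi_i(x,a)=v_i(0)+\sum_l\psi_{i,l}\min\Big(B_{i,l},\ c_i(a)+\sum_jx_{i,j}\min(u_{i,j},B_{i,l})\Big).
\]
If $x$ is integral, then $\Phi_i(x,a)=v_i(u_i)$. Hence the following program, in which each $a^g$ ranges over probability vectors, has value at least $\OPT$:
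\begin{equation}\label{eq:lp}
\max\ \sum_i\Phi_i(x,a)\quad\text{s.t.}\quad \sum_ix_{i,j}\le1\ \ \forall j,\qquad \sum_jx_{i,j}\le K_i\ \ \forall i,\qquad x\ge0.
\end{equation}
With one extra variable for each outer minimum, it is a linear program of polynomial size. We may assume $1\le K_i\le m$.

\subsection{Curvature Parameters}\label{sec:curv}

Fix a valuation $v$, and let $v'$ denote its right derivative. A \emph{triple of width $w$} is a tuple $(z,b,\theta)$ with $z>0$, $0<b\le w$ and $0<\theta<1$. Think of an agent who has a base utility $z$ and wins an item of utility $b$ with probability $\theta$. Her expected value is the height of a secant,
\[
S(z,b,\theta)=(1-\theta)\,v(z)+\theta\,v(z+b).
\]
The parameters $\alpha(v,w)$ and $\mu(v,w)$ of~\cite{KS} are the suprema of $v(z+\theta b)-S$ and $v(z+\theta b)/S$ over these triples. Now let the base utility depend on whether she wins, keeping its mean fixed. The best she can do is
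\[
W(z,b,\theta)=\max\big\{(1-\theta)\,v(y_0)+\theta\,v(y_1+b)\ :\ y_0,y_1\ge0,\ (1-\theta)y_0+\theta y_1=z\big\}.
\]

\begin{definition}
The attainable curvatures of $v$ are $\alpha^*(v,w)=\sup\,(W-S)$ and $\mu^*(v,w)=\sup\,W/S$, over all triples of width $w$. If $w=0$ or $v\equiv0$, they are $0$ and $1$.
\end{definition}

The two outcomes $y_0$ and $y_1+b$ have fixed probabilities and a fixed mean. By concavity, it is best to bring them as close together as possible. So for every $v$ the maximum defining $W$ is attained at
\begin{equation}\label{eq:y}
y_1=z-\kappa,\qquad y_0=z+\frac{\theta\kappa}{1-\theta},\qquad\text{where }\kappa=\min\big(z,(1-\theta)b\big).
\end{equation}
In particular, $W=v(z+\theta b)$ whenever $z\ge(1-\theta)b$.

\begin{lemma}\label{lem:curv}
Let $v$ be a valuation and let $w>0$.
\begin{enumerate}
\item[(i)] $\alpha^*\le\alpha\le v(w)-v(0)$ and $\mu^*\le\min(\mu,4/3)$.
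\item[(ii)] If $v$ is affine on $[0,w]$, then $\alpha^*=\alpha$ and $\mu^*=\mu$. For $v(t)=\min(t,B)$ with $w\le B$, these equal $w/4$ and $B/(B-w/4)$.
\item[(iii)] If $v$ is not affine, there are $T,\lambda>0$ with $v(t)<v(T)+\lambda(t-T)$ for all $t\ne T$. Moreover $\alpha^*>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Concavity gives $W\le v(z+\theta b)$ and $v(z+\theta b)-S\le v(z+w)-v(z)\le v(w)-v(0)$. It remains to show $S\ge\frac34W$. By~\eqref{eq:y}, both sides are linear in $v$ and involve only four of its values. On finitely many points, $v$ agrees with a non-negative combination of a constant and functions $\min(t,B)$. By scaling, it is enough to treat $v(t)=\min(t,1)$. If $z\ge1$, then $S=1\ge W$. Otherwise put $\bar b=\theta\min(b,1)$ and $\sigma=z+\bar b\le2$. Then $W\le\min(1,\sigma)$, and
\[
S=z+\theta\min(b,1-z)\ge z+\bar b-z\bar b\ge\sigma-\sigma^2/4\ge\tfrac34\min(1,\sigma).
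\]

(ii) If $z+b\le w$, then $v$ coincides with the secant. If $z<w<z+b$, then $v$ and the secant are both affine on $[z,w]$ and agree at $z$, so their difference and quotient are non-decreasing there. Thus the suprema defining $\alpha$ and $\mu$ may be restricted to $z+\theta b\ge w$. This forces $z\ge(1-\theta)b$, and hence $W=v(z+\theta b)$. For $\min(t,B)$, the difference and quotient peak at $z+\theta b=B$. There $S=B-\theta(1-\theta)b$, which is least for $b=w$ and $\theta=1/2$.

(iii) The function $v'$ takes two values $\lambda_1>\lambda_2\ge0$ on $(0,\infty)$. For each $\lambda\in(\lambda_2,\lambda_1)$, the maximizers of $v(t)-\lambda t$ form a non-empty compact interval in $(0,\infty)$. These intervals have disjoint interiors, so one of them is a single point $T$. With $b=\min(T,w)$, the triple $(T-b/2,b,1/2)$ has $W=v(T)>S$.
\end{proof}

\section{Approximation Algorithm}\label{sec:alg}

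\subsection{Algorithm Definition}

\begin{enumerate}
\item Compute an optimal solution $(x,a)$ of~\eqref{eq:lp}. Add private items of utility zero so that $\sum_jx_{i,j}=K_i$ for every agent.
\item List the fractional items of agent $i$ in non-increasing order of $u_{i,j}$. Cut the list into $K_i$ consecutive \emph{slots} of mass one, splitting items at the boundaries.
\item This gives a fractional bipartite matching between slots and items that saturates every slot. Write it as a convex combination of polynomially many integral matchings that saturate every slot.
\item Output $a$ together with the best of the corresponding allocations.
\end{enumerate}
All steps take polynomial time, and each allocation respects the capacities.

\subsection{Analysis}

Draw a matching at random from the convex combination, and fix an agent $i$. Let $X_l$ be the utility of the item in her $l$-th slot. Let $\tau_l$ be the largest utility that occurs in slot $l+1$, with $\tau_{K_i}=0$. Since $X_l\ge\tau_l\ge X_{l+1}$, her total utility is $z+Z$, where
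\[
z=c_i(a)+\sum_l\tau_l\quad\text{is deterministic, and}\quad Z=\sum_l(X_l-\tau_l)\quad\text{satisfies}\quad 0\le Z\le X_1\le w_i.
\]
Choose a water level $h\ge0$ with $\E(h-Z)_+=z$, and put $H=\max(Z,h)$. Then
\begin{equation}\label{eq:mean}
\E H=z+\E Z=c_i(a)+\sum_jx_{i,j}u_{i,j}.
\end{equation}

\begin{lemma}\label{lem:water}
$\Phi_i(x,a)\le\E\,v_i(H)$.
\end{lemma}

\begin{proof}
We compare the two sides one breakpoint $B$ at a time. If $B\le h$, then $\E\min(H,B)=B$. If $B>h$, then $(H-B)_+=(Z-B)_+\le(X_1-B)_+$, so by~\eqref{eq:mean},
\[
\E\min(H,B)\ge\E H-\sum_jx_{i,j}(u_{i,j}-B)_+=c_i(a)+\sum_jx_{i,j}\min(u_{i,j},B).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:two}
Every valuation $v$ satisfies $\E\,v(H)\le\E\,v(z+Z)+\alpha^*(v,w_i)$. If $v\ge0$, then also $\E\,v(H)\le\mu^*(v,w_i)\,\E\,v(z+Z)$.
\end{lemma}

\begin{proof}
If $z=0$ or $w_i=0$, then $H=z+Z$. Otherwise let $\bar h=\min(h,w_i)>0$. Replace each outcome $Z<\bar h$ by a lottery on $\{0,\bar h\}$ with the same mean. This changes neither $H$ nor $\E(h-Z)_+$, and it cannot increase $\E\,v(z+Z)$. So we may assume $Z\in\{0\}\cup[\bar h,w_i]$.

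Let $\theta=\Pr[Z>0]$, $y_0=h$ and $y_1=h-\bar h$. Then $H-Z$ equals $y_0$ when $Z=0$ and equals $y_1$ when $Z>0$. Hence $z=(1-\theta)y_0+\theta y_1$. If $\theta\in\{0,1\}$, then again $H=z+Z$. Otherwise, let $b$ be distributed as $Z$ conditioned on $Z>0$. We have
\[
\E\,v(H)=\E_b\big[(1-\theta)v(y_0)+\theta v(y_1+b)\big]\le\E_b\,W(z,b,\theta),\qquad \E\,v(z+Z)=\E_b\,S(z,b,\theta).
\]
Both claims now follow from the definition of the curvatures.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
By Lemma~\ref{lem:water}, the sum of $\E\,v_i(H)$ over the agents is at least $\OPT$. By Lemma~\ref{lem:two}, the expected welfare of the random allocation meets both bounds. So does the best allocation in its support.
\end{proof}

\subsubsection{General Valuations}\label{sec:general}

Let $U_i=\max_ac_i(a)+\sum_ju_{i,j}$. Suppose a piecewise-linear valuation $\tilde v_i$ is within $\delta_i$ of $v_i$ on $[0,U_i]$, and run the algorithm with the $\tilde v_i$. We have $H\le U_i$, since $h\le\E H\le U_i$. Applying Lemma~\ref{lem:water} to $\tilde v_i$ and Lemma~\ref{lem:two} to $v_i$ shows that both guarantees hold with the curvatures of the $v_i$, up to an extra additive error $4\sum_i\delta_i$.

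\section{Matching Hardness of Approximation}\label{sec:hard}

In all our reductions, total utilities lie in a bounded interval that depends only on $v$, $w$ and $\epsilon$. A fixed piecewise-linear approximation of $v$ therefore evaluates welfare accurately enough to separate the two cases, and we need no assumption on how $v$ is represented.

We use the standard hardness of Label Cover, which follows from the PCP theorem~\cite{ALMSS} and parallel repetition~\cite{Raz}. See~\cite{Fei} for the regularity.

\begin{theorem}\label{thm:lc}
For every $\delta>0$ there are constants $R,Q,d_1,d_2$ for which the following is NP-hard. The input is a bipartite graph with sides $\mathcal G$ and $\mathcal F$, whose vertices have degrees $d_1$ and $d_2$ respectively, and a map $\pi_e:[R]\to[Q]$ for each edge $e$. A labeling $\ell$ assigns labels in $[R]$ to $\mathcal G$ and labels in $[Q]$ to $\mathcal F$. It satisfies $e=(g,f)$ if $\pi_e(\ell(g))=\ell(f)$. The task is to distinguish whether some labeling satisfies all edges, or every labeling satisfies at most a $\delta$ fraction of them.
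\end{theorem}

\subsection{Public Issues}\label{sec:pub}

Fix a valuation $v$, a rational triple $(z,b,\theta)$ with $\theta=p/q$, and an accuracy $\epsilon_0>0$. Write $W$ and $S$ for the values at this triple, and let $y_1\le z\le y_0$ be given by~\eqref{eq:y}. Choose an integer $k\ge1$ and $\delta>0$ such that
\begin{equation}\label{eq:k}
v'(z)\,y_0\sqrt{1/k+\delta}\le\epsilon_0.
\end{equation}
This is possible because $v'(z)$ is finite for $z>0$. Define $y:\mathbf Z_q\to\mathbf R_+$ to be $y_1$ on $\{0,\dots,p-1\}$ and $y_0$ elsewhere. Its average is $z$.

\paragraph{Instance Construction.}
Take a Label Cover instance with parameter $\delta$. Each $g\in\mathcal G$ becomes an issue with alternatives $[R]$. Create one \emph{group} for every choice of a vertex $f\in\mathcal F$, a sequence $e_1,\dots,e_k$ of edges at $f$ (repetitions allowed), and a function $\varphi:[Q]\to\mathbf Z_q$.

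A group has $q$ agents with valuation $v$, indexed by $s\in\mathbf Z_q$. It also has $p$ items, each of utility $b$ to these agents and $0$ to all others. If agent $i$ has index $s$ in this group, set
\[
c_{i,g,r}=\frac1k\sum_{l\,:\,g\in e_l}y\big(\varphi(\pi_{e_l}(r))+s\big)\ \le\ y_0.
\]
We say that $g$ \emph{affects} $i$ if $g$ is an endpoint of some $e_l$. Each agent is affected by at most $k$ issues. Each issue affects at least one agent and at most $D=d_1d_2^kq^{Q+1}$ agents. Let $n$ be the number of agents, which is linear in $|\mathcal F|$.

\paragraph{Analysis.}
The two cases of Label Cover lead to average welfare $W$ and about $S$.

\begin{lemma}\label{lem:pub}
If some labeling satisfies all edges, there is a solution of welfare $nW$ that selects a single alternative of each issue and gives each agent at most one item. If every labeling satisfies at most a $\delta$ fraction of the edges, every solution has welfare at most $n(S+\epsilon_0)$.
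\end{lemma}

\begin{proof}
Given a satisfying labeling $\ell$, select alternative $\ell(g)$ of each issue $g$. Agent $s$ of a group then has public utility $y(\varphi(\ell(f))+s)$. Thus $p$ agents of the group receive $y_1$ and the other $q-p$ receive $y_0$. Giving one item to each of the former yields welfare $qW$ for the group.

For the second claim, fix any divisions $a$. For an edge $e=(g,f)$, let $\rho_e\in\mathbf R^Q$ be the distribution of $\pi_e(r)$ when $r$ is drawn from $a^g$. Let $\rho_f$ be the average of $\rho_e$ over the edges at $f$. Label each $g$ according to $a^g$ and each $f$ according to $\rho_f$, independently. The expected fraction of satisfied edges is
\[
\E_{e=(g,f)}\langle\rho_e,\rho_f\rangle=\E_f\|\rho_f\|_2^2,
\]
so this quantity is at most $\delta$.

Now pick an agent $i$ uniformly at random, and let $\rho=\frac1k\sum_l\rho_{e_l}$ for her group. Given $f$, the edges $e_l$ are independent and uniform, so $\E\|\rho\|_2^2\le1/k+\delta$. Moreover,
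\[
c_i(a)-z=\sum_{\nu\in[Q]}\rho(\nu)\,\big(y(\varphi(\nu)+s)-z\big).
\]
Over the choice of $\varphi$, the terms in parentheses are independent, have mean zero, and are at most $y_0$ in absolute value. Therefore $\E(c_i(a)-z)^2\le y_0^2(1/k+\delta)$. By~\eqref{eq:k}, we get $v'(z)\,\E|c_i(a)-z|\le\epsilon_0$.

If agent $i$ receives $j$ of her group's items, then concavity and monotonicity give
\[
v(c_i(a)+jb)\le v(z+jb)+v'(z)|c_i(a)-z|\le v(z)+j\big(v(z+b)-v(z)\big)+v'(z)|c_i(a)-z|.
\]
The second step uses that $j$ is a non-negative integer. The average of $j$ over all agents is at most $\theta$, so the average welfare is at most $S+\epsilon_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pub}]
By~\eqref{eq:y}, $W$ and $S$ are continuous in the triple. So there are rational triples of width $w$ with $W-S$ arbitrarily close to $\alpha^*(v,w)>0$, and others with $W/S$ arbitrarily close to $\mu^*(v,w)$. Apply Lemma~\ref{lem:pub} with $\epsilon_0$ sufficiently small.
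\end{proof}

\subsection{Capacities}\label{sec:cap}

We now remove the issues from the instance of Section~\ref{sec:pub}. Assume $v$ is not affine, and take $T,\lambda$ from Lemma~\ref{lem:curv}(iii). The construction has two positive integer parameters: a weight $M$, which is chosen first, and a granularity $N$. A \emph{block} is a set of $N$ items. Every agent has capacity $K=(k+2)N$.

\paragraph{Instance Construction.}
Keep the $n$ \emph{original} agents and their items. Replace each issue $g$ by $2RD$ new agents called \emph{relays}, indexed by $(r,l)\in[R]\times[2D]$. Each relay has valuation $Mv$. Add the following pools of items, each with a \emph{grade} in $\{1,2,3\}$.
\begin{itemize}
\item \emph{Grade 1.} Every relay has one block of its own, called its \emph{outlet}.
\item \emph{Grade 2.} For $1\le d\le D$, relays $(r,2d-1)$ and $(r,2d)$ share $2k+2$ blocks.
\item \emph{Grade 3.} For $1\le d<D$, relays $(r,2d)$ and $(r,2d+1)$ share one block. The $R$ relays $(r,1)$ together share one block. The $R$ relays $(r,2D)$ together share $R-1$ blocks.
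\end{itemize}
Each relay thus has one pool of each grade. Its utility for an item in these pools is the grade times $T/(2K)$. If $i$ is the $d$-th original agent affected by $g$, then for every $r$ she has utility $c_{i,g,r}/N$ for each item in the outlet of relay $(r,2d)$. All other new utilities are zero.

\paragraph{Analysis.}
Fix an issue. Its \emph{state} $\xi$ records, for each of its relays, the amounts $\xi^1,\xi^2,\xi^3$ that the relay holds from its three pools, measured in blocks. Let $\mathcal P$ be the polytope of non-negative real states that respect the pool sizes and satisfy $\xi^1+\xi^2+\xi^3\le k+2$ at every relay. The utility of a relay and the \emph{deficit} of a state are
\[
L=T\cdot\frac{\xi^1+2\xi^2+3\xi^3}{2k+4},\qquad \Lambda(\xi)=\sum_{\text{relays}}\big(v(T)-v(L)\big).
\]
Neither $\mathcal P$ nor $\Lambda$ depends on $M$, $N$ or $n$.

For a probability vector $a$ on $[R]$, define the state $\xi(a)$ as follows. Relay $(r,l)$ has $\xi^1=\xi^3=a_r$ if $l$ is odd, and $\xi^1=\xi^3=1-a_r$ if $l$ is even. In both cases $\xi^2=k+2-2\xi^3$. This state uses every pool of grade 2 or 3 exactly, so it lies in $\mathcal P$. It gives every relay utility $T$, and it leaves an $a_r$ fraction of the outlet of each relay $(r,2d)$ unused.

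\begin{lemma}\label{lem:relay}
We have $\Lambda\ge0$ on $\mathcal P$, with equality exactly at the states $\xi(a)$.
\end{lemma}

\begin{proof}
There are $2RD(k+1)$ blocks of grade 2 and $RD$ blocks of grade 3. Summing over the relays,
\begin{align}
\sum(\xi^1+2\xi^2+3\xi^3)&=\sum(\xi^1+\xi^2+\xi^3)+\sum\xi^2+2\sum\xi^3\notag\\
&\le2RD(k+2)+2RD(k+1)+2RD=2RD(2k+4).\label{eq:count}
\end{align}
So the average of $L$ is at most $T$, and $\Lambda(\xi)\ge\lambda\sum(T-L)\ge0$.

Suppose $\Lambda(\xi)=0$. Since the inequality in Lemma~\ref{lem:curv}(iii) is strict, every relay has $L=T$. Hence~\eqref{eq:count} is tight: every relay is at capacity, and all pools of grades 2 and 3 are exhausted. The equations
\[
\xi^1+\xi^2+\xi^3=k+2,\qquad \xi^1+2\xi^2+3\xi^3=2k+4
\]
give $\xi^1=\xi^3$ and $\xi^2=k+2-2\xi^3$. The values of $\xi^3$ at $(r,l)$ and $(r,l+1)$ sum to one. For even $l$ this is because they exhaust their block of grade 3, and for odd $l$ it is because they exhaust their $2k+2$ blocks of grade 2. Let $a_r$ be the value of $\xi^3$ at $(r,1)$. These relays exhaust one common block, so $\sum_ra_r=1$ and $\xi=\xi(a)$. The converse was noted above.
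\end{proof}

Let $G=2RD|\mathcal G|\cdot Mv(T)$ be the total value of the relays when all of them have utility $T$.

\begin{lemma}\label{lem:cap}
There is a constant $M$, independent of $n$, such that the following holds for every $N$. If some labeling satisfies all edges, then $\OPT\ge G+nW$. If every labeling satisfies at most a $\delta$ fraction of the edges, then $\OPT\le G+n(S+2\epsilon_0)$.
\end{lemma}

\begin{proof}
In the first case, take the solution of Lemma~\ref{lem:pub}. Each $a^g$ is a unit vector, so the state $\xi(a^g)$ consists of whole blocks. For the selected alternative $r$, the outlets of all relays $(r,2d)$ are free. Give each of them to the original agent attached to it, if there is one. Every original agent then has the same utility as before, and she holds at most $kN+1\le K$ items.

For the second case, choose $\zeta>0$ with $v(kRy_0\zeta)-v(0)\le\epsilon_0$. The function $\Lambda$ is continuous on the compact set $\mathcal P$. By Lemma~\ref{lem:relay}, there is $\Lambda_0>0$ such that every state of deficit less than $\Lambda_0$ is within $\zeta$ of some $\xi(a)$ in every coordinate. Choose
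\[
M\ge D\,\big(v(Ry_0)-v(0)\big)/\Lambda_0.
\]
Consider any allocation. Call an issue \emph{bad} if its deficit is at least $\Lambda_0$, and let $J$ be the number of bad issues. The relays have total value at most $G-JM\Lambda_0$.

Take away from the original agents all outlet items of bad issues. One issue supplies at most $D$ agents, and gives each of them utility at most $Ry_0$. By concavity, the original agents lose at most $JD(v(Ry_0)-v(0))\le JM\Lambda_0$ in total.

For every other issue $g$, choose $a^g$ so that its state is within $\zeta$ of $\xi(a^g)$. For bad issues, choose $a^g$ arbitrarily. An original agent now holds at most an $a^g_r+\zeta$ fraction of her outlet for $(g,r)$. So her utility from outlets is at most $c_i(a)+kRy_0\zeta$. By the choice of $\zeta$ and Lemma~\ref{lem:pub}, the original agents now have total value at most $n(S+2\epsilon_0)$. Adding the three bounds proves the claim.
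\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
Let $A=\alpha^*(v,w)>0$, and choose a rational triple of width $w$ with $W-S\ge A-\epsilon_0$. Fix $M$ as in Lemma~\ref{lem:cap}. The two cases of that lemma differ by at least $n(A-3\epsilon_0)$.

For large $N$ all item utilities are at most $w$, so each original agent has $\alpha_i^*\le A$. There are at most $2RDkn$ relays. By Lemma~\ref{lem:curv}(i), each of them has
\[
\alpha_i^*\le M\Big(v\Big(\frac{3T}{2K}\Big)-v(0)\Big).
\]
Since $M$ does not depend on $N$, this tends to zero as $N$ grows. So a sufficiently large constant $N$ gives $\sum_i\alpha_i^*\le n(A+\epsilon_0)$.

If $T$ is irrational, replace it in the item utilities by a slightly smaller rational. This preserves the last bound and reduces the gap between the cases by at most $n\epsilon_0$. For small $\epsilon_0$ we have $(1-\epsilon)(A+\epsilon_0)<A-4\epsilon_0$. An algorithm with error $(1-\epsilon)\sum_i\alpha_i^*$ would then distinguish the two cases of Theorem~\ref{thm:lc}.
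\end{proof}

\section{Lower Bounds for the Original Model}\label{sec:plain}

\subsection{Hardness for Every Valuation}

We first show that attainable curvature is always witnessed by a short symmetric secant. For $t,b>0$, define
\[
\Delta(t,b)=v(t)-\tfrac12\big(v(t-\tau)+v(t+\tau)\big),\qquad\text{where }\tau=\min(t,b)/10.
\]

\begin{lemma}\label{lem:short}
For every triple $(z,b,\theta)$ there is $t\in[z,z+b]$ with $W-S\le1640\,\theta\,\Delta(t,b)$. If the triple is rational, $t$ can be taken rational.
\end{lemma}

\begin{proof}
By~\eqref{eq:y} and concavity, $W-S\le\theta\kappa\,(v'(z)-v'(z+b))$, and $\kappa\le\min(z,b)$. For any $t>0$,
\[
2\Delta(t,b)=\int_0^\tau\big(v'(t-s)-v'(t+s)\big)\,ds\ge\frac\tau2\big(v'(t)-v'(t+\tau/2)\big).
\]
Let $t_0=z$ and $t_{l+1}=t_l+\min(t_l,b)/20$. The last inequality gives
\[
v'(t_l)-v'(t_{l+1})\le40\,\Delta(t_l,b)/\min(t_l,b).
\]
Sum this over all $l$ with $t_l<z+b$. The points below $b$ grow geometrically with ratio $21/20$, and there are at most $20$ other points. Hence $\sum_l1/\min(t_l,b)\le21/z+20/b\le41/\kappa$. The claim follows by taking for $t$ the point with the largest $\Delta(t_l,b)$.
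\end{proof}

H\aa stad~\cite{Has} proved the following for every $\delta>0$. Given linear equations modulo 2, each on three distinct variables, it is NP-hard to distinguish whether some assignment satisfies at least a $1-\delta$ fraction of them, or every assignment satisfies at most a $1/2+\delta$ fraction.

\paragraph{Instance Construction.}
Fix a rational triple of width $w$, take $t$ from Lemma~\ref{lem:short}, and put $\hat b=\min(t,b)$. Consider a system of $E$ equations, with $\delta\le1/10$. For a variable $x$ that occurs $d_x\ge1$ times, create agents $(x,0)$ and $(x,1)$ with valuation $d_xv$. Each has private items of total utility $t-\hat b$, in pieces of utility at most $b$. The two agents share one item of utility $\hat b$.

For each equation, and each of the four assignments $\chi$ to its variables that violate it, create three \emph{equation items}. For each variable $x$ of the equation, these items have utility $\hat b/(4d_x)$ for agent $(x,1-\chi_x)$. The weights of the agents sum to $6E$, so $\sum_i\alpha_i^*\le6E\,\alpha^*(v,w)$.

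\begin{proof}[Proof of Theorem~\ref{thm:plain}(i)]
Suppose $\sigma$ satisfies a $1-\delta$ fraction of the equations. Give private items to their owners, and give the shared item of $x$ to $(x,1-\sigma_x)$. Consider a satisfied equation. Three of its violating assignments differ from $\sigma$ in a single variable $x$, and we give their items to the corresponding agent $(x,\sigma_x)$. The fourth differs in all three variables, and we give one of its items to each of these agents. So $(x,\sigma_x)$ receives utility $\hat b/d_x$ from each satisfied equation containing $x$. By concavity, the welfare is at least $6E\,v(t)-3\delta E\,(v(t)-v(0))$.

Now suppose every assignment satisfies at most a $1/2+\delta$ fraction, and take an optimal allocation. We may assume that each item goes to an agent who has positive utility for it. Define $\sigma$ so that $(x,\sigma_x)$ is the agent without the shared item, and call these agents \emph{hungry}. If $\sigma$ violates an equation, no hungry agent values the three items of that violating assignment. So the fraction $\gamma$ of equation items held by the other agents is at least $(1/2-\delta)/4\ge1/10$.

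Each of the $12E$ equation items adds $\hat b/4$ to the weighted utility of its holder. The hungry agents have total weight $3E$ and weighted average utility $t-\gamma\hat b$. The others have total weight $3E$ and weighted average utility $t+\gamma\hat b$. By concavity, the welfare is at most
\[
3E\big(v(t-\gamma\hat b)+v(t+\gamma\hat b)\big)\le6E\big(v(t)-\Delta(t,b)\big).
\]

Lemma~\ref{lem:short} gives $\Delta(t,b)\ge(W-S)/1640$. If $v\ge0$, then $S\ge\theta v(t)$, so also $\Delta(t,b)/v(t)\ge(W/S-1)/1640$. Each claim follows by choosing a triple that nearly attains the relevant curvature and then taking $\delta$ small.
\end{proof}

\subsection{Integrality Gap of the Configuration LP}

The configuration LP chooses a distribution over bundles for each agent, so that each item is used with total probability at most one. It maximizes the expected welfare.

\begin{proof}[Proof of Theorem~\ref{thm:plain}(ii)]
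Fix a rational triple with $\theta=p/q$ and $W-S$ close to $\alpha^*(v,w)$, and let $N$ be a large multiple of $q$. Take $q$ agents with valuation $v$ who share $p$ items of utility $b$. Each agent has small private items of total utility $y_1$, and a pool of $N$ items of utility $(y_0-y_1)/N$ each. Each pool is also wanted by its own \emph{guard}. The guard has utility $1/(\theta N)$ for each pool item and valuation $M\min(t,1)$, where $M>v'(z)y_0$.

In the LP, each of the $q$ agents takes her private items, together with a random shared item with probability $\theta$ and her whole pool otherwise. Each guard takes a uniformly random set of $\theta N$ items from its pool. This solution is feasible and has value $q(W+M)$.

In an integral optimum, we may assume that private items go to their owners. No agent keeps more than $(1-\theta)N$ pool items, because moving one to the guard would gain $M/(\theta N)$ and lose at most $v'(z)y_0/N$. So each agent has utility at most $z$ apart from the shared items, and $\OPT\le q(S+M)$ as in Lemma~\ref{lem:pub}. Finally, each guard has curvature $M/(4\theta N)$, which tends to zero as $N$ grows.
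\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Budget-Additive and Piecewise-Linear Valuations}

\begin{proof}[Proof of Theorem~\ref{thm:apps}(i)]
The upper bound follows from Theorem~\ref{thm:alg} and Lemma~\ref{lem:curv}(i). For the lower bound, apply Theorem~\ref{thm:pub} with $v(t)=\min(t,1)$ and $w=1$, where $\mu^*=4/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:beta}]
The upper bound follows from Theorem~\ref{thm:alg} and Lemma~\ref{lem:curv}(ii). For the lower bound, use the instance of Section~\ref{sec:cap} with $v(t)=\min(t,1)$, $T=1$ and the triple $(1/2,1,1/2)$. Then $W=1$ and $S=3/4$. Also $G\le Cn$, where $C=2RDkM$ depends on $\epsilon_0$ but not on $N$.

Put $B=1/\beta$. Change the valuation of each original agent to $\min(t,B)$, and give her $\lceil B\rceil$ equal private items of total utility $B-1$. Take $N\ge\lceil B\rceil$. Then every bid is at most a $\beta$ fraction of its agent's budget, and the capacity satisfies $K\ge kN+1+\lceil B\rceil$.

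The change raises the value of an original agent by at most $B-1$ in any allocation. It raises it by exactly $B-1$ in the allocation built from a satisfying labeling, once she takes her new items. By Lemma~\ref{lem:cap}, it is NP-hard to distinguish $\OPT\ge G+nB$ from $\OPT\le G+n(B-\frac14+2\epsilon_0)$. The ratio of these values is at least
\[
1+\frac{1/4-2\epsilon_0}{B+C}=1+\frac\beta4\cdot\frac{1-8\epsilon_0}{1+C\beta}.
\]
This exceeds $1+(1-\epsilon)\beta/4$ if $\epsilon_0=\epsilon/16$ and $\beta\le\epsilon/(2C)$.
\end{proof}

\subsection{Nash Welfare}

Let $v_\omega(t)=\ln(\omega+t)$. By~\eqref{eq:y} we have $y_1\le z$ and $y_0\le z/(1-\theta)$. So every triple, of any width, satisfies
\begin{equation}\label{eq:e}
W-S\le(1-\theta)\ln\frac{\omega+y_0}{\omega+z}\le(1-\theta)\ln\frac1{1-\theta}\le\frac1e.
\end{equation}
For small $\omega$, the triple $(\sqrt\omega,1,1-1/e)$ has $y_1=0$ and $y_0=e\sqrt\omega$, and its value of $W-S$ tends to $1/e$. Hence $\alpha^*(v_\omega,1)\to1/e$ as $\omega\to0$.

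\begin{proof}[Proof of Theorem~\ref{thm:apps}(ii) and (iii)]
The logarithm of smooth Nash welfare is $\sum_i\eta_iv_\omega(u_i)$, so an additive error $\gamma$ for this sum is a ratio $e^\gamma$ for the product. On $[0,U]$, geometrically spaced breakpoints give a piecewise-linear valuation within $\epsilon$ of $v_\omega$, of size polynomial in $1/\epsilon$ and the encoding lengths of $U$ and $\omega$. Part (ii) now follows from Section~\ref{sec:general} and from Theorem~\ref{thm:pub}, with equal weights.

A smooth instance is equivalent to an ordinary one in which each agent has an extra private item of utility $\omega$. Letting $\omega\to0$ in the lower bound of (ii) gives the lower bound of (iii).

For the upper bound of (iii), scale all utilities to integers. Let $U\ge1$ bound every total utility and the number of alternatives of every issue. We may assume the optimum is positive. It is then at least $1/U$: keep the optimal bundles and divide each issue uniformly. Fix $\epsilon\le1/4$, set $\omega=\epsilon(2U)^{-2n}$, and run the algorithm with valuations $v_\omega$. By~\eqref{eq:e}, sufficiently fine interpolation gives
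\[
\Big(\prod_i(u_i+\omega)\Big)^{1/n}\ge e^{-1/e-\epsilon}\,\OPT\ge\frac1{2U}.
\]
Each factor is at most $2U$, so each factor is at least $(2U)^{-2n}=\omega/\epsilon$. Thus $u_i\ge(1-\epsilon)(u_i+\omega)$ for every agent, and the Nash welfare is at least $(1-\epsilon)\,e^{-1/e-\epsilon}\,\OPT$.
\end{proof}

\end{document}
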